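# Tight Bounds on the Overhead of Divide-and-Conquer for Polymatroid Optimization —The Case of a Superlinear Black-Box Solver—

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear optimization over a polymatroid intersected with a box, the problem that underlies preemptive scheduling with controllable processing times. Shakhlevich, Shioura and Strusevich solve it at cost $O(T(n)\log n)$, where $T(n)$ is the cost of the unweighted problem with $n$ jobs. We determine how far the factor $\log n$ can be reduced by algorithms that access the polymatroid only by splitting it into minors and running an unweighted solver as a black box. We assume that $T(n)/n^c$ is nondecreasing for some $c>1$ and that $T(2n)=O(T(n))$. For integer data bounded by $U\ge n^5$, the best possible factor is
$$\Theta\big(\min\{\log n,\ \log U/\log\log U\}\big).$$
Thus $\log n$ is optimal for unrestricted data, even with randomization. For polynomially bounded data, a new deterministic algorithm saves a factor $\log\log n$, and no larger saving is possible in general. The hard instances are general polymatroids, not scheduling instances.

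## 1 Introduction

Shakhlevich, Shioura and Strusevich [9] reduce a weighted polymatroid problem to its unweighted version at the price of a factor $\log n$, and derive their scheduling algorithms from this reduction. In this paper, we ask whether the price has to be paid when the unweighted problem takes superlinear time.

There is reason to doubt it. A recursion that halved the number of jobs would then lose only a constant factor. The recursion in [9] halves only the number of jobs whose processing times are not yet fixed.

**Our Problems** Let $N=\{1,\dots,n\}$ be a set of jobs, and let $\varphi:2^N\to\mathbb R_+$ be a polymatroid rank function. We write $p(Y)=\sum_{j\in Y}p(j)$ and study

$$\text{(LP)}\qquad \max\Big\{\sum_{j\in N}w(j)p(j)\ \Big|\ p(Y)\le\varphi(Y)\ (Y\subseteq N),\ \ \underline p\le p\le\overline p\Big\}.$$

We assume that (LP) is feasible, $\underline p\ge0$, and $w(1)\ge\dots\ge w(n)\ge0$. An instance is *$U$-bounded* if all values of $\varphi,\underline p,\overline p$ are integers in $[0,U]$.

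For $A\subseteq B\subseteq N$, the *interval* $[A,B]$ is the family $\{X\mid A\subseteq X\subseteq B\}$, and its *size* is $|B\setminus A|$. We identify it with the *minor* $\varphi_{A,B}(Y)=\varphi(A\cup Y)-\varphi(A)$ on $B\setminus A$. Given $u\ge0$, the unweighted problem on this minor is

$$\text{(ULP)}\qquad \max\{q(B\setminus A)\mid q(Y)\le\varphi_{A,B}(Y)\ (Y\subseteq B\setminus A),\ \ 0\le q\le u\}.$$

A *solver* returns an optimal $q$ and the maximal set $Y_*$ with $q(Y_*)=\varphi_{A,B}(Y_*)$.

A *decomposition algorithm* knows $w,\underline p,\overline p$ and $U$, and initially holds the minor $[\emptyset,N]$. In one *step* it chooses a held minor $[A,B]$, a chain $A=A_0\subset\dots\subset A_l=B$ and a vector $u\ge0$. It receives the solver's answer on every $[A_{i-1},A_i]$, and holds these minors too from then on.

The step costs $T(|B\setminus A|)$, and all other computation is free. The algorithm must work with every solver. We assume that $T$ is positive and satisfies

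$$T(x)/x^c\text{ is nondecreasing for a constant }c>1,\qquad T(2x)=O(T(x)).\tag{1.1}$$

**Previous Results** The method of [9, Theorem 2.2], developed further in [10], is a decomposition algorithm of cost $O(T(n)\log n)$.

The problem (LP) reduces to monotone parametric submodular minimization; see (F2) below. For particular solvers, the parametric problem can be solved with constant overhead by reusing the solver's internal state. This was shown by Gallo et al. [5] for maximum flow, and by Fleischer and Iwata [3], among others, for submodular minimization. The black-box reductions for parametric minimum cut by Tarjan et al. [11] and Axiotis et al. [1] lose at least a logarithmic factor.

Chakrabarty et al. [2] prove that submodular minimization needs $\Omega(n\log n)$ evaluations deterministically, and $\Omega(n/\log n)$ rounds of polynomially many evaluations. These bounds do not apply here, because one call of the solver already minimizes a submodular function.

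| Data | Previous Result | This Paper |
|---|---|---|
| real, or $U\ge n^{\log\log n}$ | $O(\log n)$ [9] | $\Theta(\log n)$ |
| $n^5\le U\le n^{\log\log n}$ | $O(\log n)$ [9] | $\Theta(\log U/\log\log U)$ |
| $n^5\le U\le n^{O(1)}$ | $O(\log n)$ [9] | $\Theta(\log n/\log\log n)$ |

Table 1: Cost of the best decomposition algorithm divided by $T(n)$, under (1.1).

**Our Approach and Results** Table 1 lists the main cases of the following theorem.

**Theorem 1.1.** *Suppose that $T$ satisfies (1.1) and $U\ge n^5$. Put $\Lambda=\min\{\log n,\log U/\log\log U\}$.*

(i) *Every randomized decomposition algorithm that finds the optimal value of each $U$-bounded instance with probability at least $2/3$ has worst-case expected cost $\Omega(T(n)\Lambda)$.*

(ii) *A deterministic decomposition algorithm finds an optimal solution of each $U$-bounded instance at cost $O(T(n)\Lambda)$.*

Under (1.1), small subproblems are cheap. To prove (i), we must therefore force many steps on minors of size $\Omega(n)$. We do so in a model with two kinds of queries, neither restricted to held minors:

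- A *solver call* solves (ULP) on one arbitrary minor.
- An *inspection round* names polynomially many intervals of size at most $n/2$, and returns $\varphi(X)$ for every set $X$ in them.

**Theorem 1.2.** *Suppose that a randomized algorithm using these queries finds the optimal value of (LP), for unrestricted data, with probability at least $2/3$. Then, for some instance and solver, with probability at least $1/10$ it makes $\Omega(\log n)$ solver calls or $\Omega(n/\log^2n)$ inspection rounds.*

For sufficiently subquadratic $T$ and unrestricted data, the lower bound therefore persists when minors can be formed in linear time.

**Corollary 1.3.** *Suppose that $T$ satisfies (1.1) and $T(n)=O(n^2/\log^3n)$. Let an evaluation of $\varphi$ cost $n$, and let a solver call on any minor of size $g$ cost $n+T(g)$. For unrestricted data, finding the optimal value by these operations with probability at least $2/3$ has worst-case expected cost $\Omega(T(n)\log n)$.*

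Our hard functions are built in layers, each of which hides the next. This idea, and the use of linear correction terms to preserve submodularity, come from [2]. We need two further ingredients.

First, a single minimization must not pass through many layers. We prevent this with a random linear term, analyzed by the shifting argument of Kalai and Vempala [7].

Second, each layer in [2] multiplies the range of the function by $\Theta(n)$. Our layers close gradually, and each multiplies the range by only $O(M)$, where $M$ is the number of layers. This produces the term $\log U/\log\log U$.

The algorithm looks for a split that is balanced in the number of jobs, as in [1]. It replaces binary search by a comparison of two penalized problems, both of which can be solved on small minors. Its analysis trades off two measures of progress, in the spirit of Radzik [8].

Our lower bounds limit the general reduction of [9]. They do not exclude faster algorithms that exploit the structure of a particular scheduling problem.

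**Organization of This Paper** Sect. 2 constructs the hard instances, and Sect. 3 proves the lower bounds. Sect. 4 presents the algorithm. Two lemmas are proved in the Appendix.

## 2 Layered Polymatroids

We use three standard facts. A submodular function has a unique maximal minimizer over any interval, and the facts refer to this set.

**(F1)** [4, Sect. 3.1] The optimal value of (ULP) is $\min_Y\{\varphi_{A,B}(Y)+u((B\setminus A)\setminus Y)\}$. For every optimal $q$, the set $A\cup Y_*$ is the maximal minimizer of $\varphi-u$ over $[A,B]$, where $u$ is taken to be zero on $A$.

**(F2)** [9, Sect. 2] Let $N_k=\{1,\dots,k\}$, and let $u_k$ equal $\overline p$ on $N_k$ and $\underline p$ elsewhere. An optimal solution $p^*$ of (LP) is determined by
$$p^*(N_k)=\overline p(N_k)+\min_{X\subseteq N}\{\varphi(X)-u_k(X)\}\qquad(k=1,\dots,n).$$

**(F3)** [12] If $u\le u'$, the maximal minimizer of $\varphi-u$ over an interval is contained in that of $\varphi-u'$.

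The *marginals* of a job $j$ in a set function $h$ are the numbers $h(X\cup\{j\})-h(X)$ with $j\notin X$. The next lemma puts a function $h$ behind a *gate* $\Gamma$. The gate equals $h$ when $X$ contains $L$ and avoids $R$, and is independent of $h$ when $X$ is far from doing so.

**Lemma 2.1.** *Let $E,L,R$ be disjoint sets, let $\kappa\in\mathbb R_+^{L\cup R}$, and let $\gamma\in\mathbb R_+^E$ satisfy $\gamma(E)\le2$. Let $h:2^E\to[0,P]$ be submodular, with the marginals of each $j$ at most $P\gamma(j)$ in absolute value. For $X\subseteq E\cup L\cup R$, put*
$$\alpha=\min\{1,\kappa(R\cap X)\},\qquad\beta=\min\{1,\kappa(L\setminus X)\},$$
$$\Gamma(X)=(1-\alpha)(1-\beta)\,h(X\cap E)+P\alpha\,\big(1+\gamma(E\setminus X)\big)+P\beta\,\big(1+\gamma(E\cap X)\big).$$
*Then $\Gamma$ is submodular and $h(X\cap E)\le\Gamma(X)\le6P$. In absolute value, its marginals are at most $P\gamma(j)$ for $j\in E$ and at most $3P\kappa(j)$ for $j\in L\cup R$.*

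### 2.1 The Random Layers

Let $n$ be large, and let $r\ge24$ and $d\ge1$ be integers such that
$$21^r\le\sqrt n,\qquad M:=rd\le n/\log^2n.\tag{2.1}$$
Put $s=\lfloor n/(16M)\rfloor$ and $P_t=2n^2(CM)^{M-t}$ for $t=0,\dots,M$, where $C$ is a sufficiently large absolute integer constant. We call the jobs in $J_0=\{1,\dots,21^r\}$ *free* and those in $W_0=N\setminus J_0$ *fixed*.

For $t=1,\dots,M$, *layer $t$* is drawn as follows. Choose disjoint $s$-element sets $L_t,R_t\subseteq W_{t-1}$ uniformly at random, and put $W_t=W_{t-1}\setminus(L_t\cup R_t)$. If $d$ does not divide $t$, put $J_t=J_{t-1}$ and $\nu_t=0$.

If $d$ divides $t$, the layer is *branching*. Cut $J_{t-1}$ into 21 runs of consecutive jobs, each of length $\ell=|J_{t-1}|/21$. Let $H_1,\dots,H_{10}$ be the even-numbered runs. Let $H_i^-$ and $H_i^+$ be the sets of jobs of $J_{t-1}$ before and after $H_i$, and define
$$\mu_i(X)=\frac6\ell\big(|H_i^-\setminus X|+|H_i^+\cap X|\big).$$
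At least $\ell$ jobs lie between $H_i$ and $H_{i'}$, and each of them is counted in $\mu_i$ or in $\mu_{i'}$. Hence
$$\mu_i(X)+\mu_{i'}(X)\ge6\qquad(i\ne i').\tag{2.2}$$
Choose $a\in\{1,\dots,10\}$ and $\xi\in\{0,\dots,9\}^{10}$ uniformly, independently of each other and of $L_t,R_t$. Put
$$J_t=H_a,\qquad \nu_t(X)=6P_t\Big(270+\sum_{i=1}^{10}\xi_i\big(\mu_i(X)-3\big)\Big).$$

There are $r$ branching layers, so $J_M$ consists of one job. After the last layer, choose $z\in\{0,2n^2\}$ uniformly and independently.

### 2.2 The Instance

We define functions $h_t$ on the subsets of $E_t=J_t\cup W_t$ by
$$h_M\equiv z,\qquad h_{t-1}=\nu_t+\Gamma_t.$$
Here $\Gamma_t$ is the gate of Lemma 2.1 with the following data:

- $E=E_t$, $h=h_t$ and $P=P_t$.
- $L$ consists of $L_t$ and the jobs of $J_{t-1}$ before $J_t$.
- $R$ consists of $R_t$ and the jobs of $J_{t-1}$ after $J_t$.
- $\gamma$ equals $1/|J_t|$ on free jobs and $1/n$ on fixed jobs.
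- $\kappa$ equals $6/|J_t|$ on free jobs and $16/s$ on fixed jobs.

We denote the quantities $\alpha,\beta$ of this gate by $\alpha_t(X),\beta_t(X)$. The rank function is given by $\varphi(\emptyset)=0$ and
$$\varphi(X)=\lfloor h_0(X)\rfloor+P_0|X|+|X|(2n-|X|)\qquad(X\ne\emptyset).\tag{2.3}$$
Let $U_0=(n+1)P_0+n^2$. A free job $j$ has bounds $0$ and $U_0$ and weight $21^r+1-j$. A fixed job has both bounds equal to $P_0$ and weight $0$. The bounds and weights do not depend on the random choices.

**Lemma 2.2.** *The function $\varphi$ is a polymatroid rank function with $\varphi(N)\le U_0$. The instance is feasible and $n^4(CM)^M$-bounded.*

*Proof.* We show by downward induction that each $h_t$ satisfies the hypotheses of Lemma 2.1, with $P=P_t$ and the vector $\gamma$ described above. This is clear for $h_M$.

The function $\nu_t$ is modular plus a constant. Since $0\le\mu_i\le120$, its values lie in $[0,O(P_t)]$. Its marginals are $O(P_t/|J_t|)$ on free jobs and zero on fixed jobs. Moreover, $|J_{t-1}|\le21|J_t|$ and $s\ge n/(32M)$.

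By Lemma 2.1, $h_{t-1}$ is therefore submodular with values in $[0,O(P_t)]$. Its marginals are $O(P_t/|J_{t-1}|)$ on free jobs and $O(MP_t/n)$ on fixed jobs. All implied constants are absolute, so $P_{t-1}=CMP_t$ suffices for large $C$.

Rounding down raises a second difference of $h_0$ by less than 2, while every second difference of $|X|(2n-|X|)$ equals $-2$. Thus the right-hand side of (2.3) is submodular. It is nondecreasing because the marginals of $\lfloor h_0\rfloor$ are at least $-P_0$. Lowering its value at $\emptyset$ to zero preserves both properties.

Finally, $\underline p(X)\le P_0|X|\le\varphi(X)\le U_0\le n^4(CM)^M$. □

**Lemma 2.3.** *For every choice of the layers, the optimal value is strictly larger for $z=2n^2$ than for $z=0$.*

*Proof.* The optimal value is $\sum_{k\in J_0}p^*(N_k)$. By (F2), every term is nondecreasing in $z$, since $\varphi$ is. Consider the term with $J_M=\{k\}$:
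$$p^*(N_k)=\min_X\{\varphi(X)+\overline p(N_k\setminus X)-\underline p(X\setminus N_k)\}.$$
A set $X\not\supseteq N_k$ gives at least $U_0\ge\varphi(N_k)$. Removing from $X$ a free job outside $N_k$ does not increase the expression. Hence
$$p^*(N_k)=\min_{Y\subseteq W_0}\{\varphi(N_k\cup Y)-P_0|Y|\}.$$

Put $\nu=\sum_t\nu_t(N_k)$. Lemma 2.1 gives $h_0(N_k\cup Y)\ge\nu+z$. Equality holds for $Y=\bigcup_tL_t$, where all $\alpha_t$ and $\beta_t$ vanish. The last term of (2.3) lies in $[0,n^2]$, so
$$z\le p^*(N_k)-kP_0-\lfloor\nu\rfloor\le z+n^2.$$
This term is therefore strictly larger for $z=2n^2$. □

## 3 Lower Bounds

### 3.1 The Solver

Let $h^{(t)}$ and $\varphi_t$ be the functions obtained in place of $h_0$ and $\varphi$ when $h_t$ is replaced by zero. They depend only on layers $1,\dots,t$. The proof of Lemma 2.2 shows that $\varphi_t$ is also a polymatroid rank function.

Put $\pi_t=\prod_{i\le t}(1-\alpha_i)(1-\beta_i)$. Unfolding the recursion gives
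$$h_0(X)=h^{(t)}(X)+\pi_t(X)\,h_t(X\cap E_t),\qquad h^{(t)}=h^{(t-1)}+\pi_{t-1}\,(\nu_t+\Gamma_t^0),\tag{3.1}$$
where $\Gamma_t^0$ is the gate of layer $t$ with $h=0$. Its values lie in $[0,6P_t]$.

Call $X$ *$t$-closed* if $\pi_t(X)=0$. Then $\varphi\ge\varphi_t$, with equality on $t$-closed sets. The empty set is $t$-closed for every $t\ge1$.

An inspection round is *settled at $t$* if all sets in its intervals are $t$-closed. A solver call $([A,B],u)$ is *settled at $t$* if both $A$ and the maximal minimizer $X$ of $\varphi_t-u$ over $[A,B]$ are $t$-closed. Whether a given query is settled at $t$ depends only on layers $1,\dots,t$.

If a query is settled at $t$, every correct answer for $\varphi_t$ is correct for $\varphi$. This is clear for inspection rounds. For a solver call, $\varphi(A)=\varphi_t(A)$ shows that a vector feasible for the minor of $\varphi_t$ is feasible for the minor of $\varphi$. Since $\varphi\ge\varphi_t$ and $\varphi(X)=\varphi_t(X)$, the functions $\varphi-u$ and $\varphi_t-u$ have the same minimum and the same maximal minimizer over $[A,B]$. The claim follows from (F1).

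Our solver finds the least $t$ at which the call is settled, and returns the lexicographically smallest optimal solution for $\varphi_t$. If there is no such $t$, it uses $\varphi$ itself. Consequently, the answer to a query settled at $t$ depends only on layers $1,\dots,t$.

**Lemma 3.1.** *Fix layers $1,\dots,t-1$ and a query, and draw layer $t$.*

(i) *An inspection round is settled at $t$ with probability $1-n^{-\omega(1)}$.*

(ii) *If layer $t$ is branching, a solver call is settled at $t$ with probability at least $3/4$.*

*Proof.* (i) We have $|W_{t-1}|\ge n-\sqrt n-n/8\ge3n/4$. If $[A,B]$ has size at most $n/2$, then $|W_{t-1}\cap A|\ge n/8$ or $|W_{t-1}\setminus B|\ge n/8$.

In the first case, $|R_t\cap A|$ has mean at least $s/8$. By Hoeffding's inequality for sampling without replacement [6], it is smaller than $s/16$ with probability at most $e^{-s/128}$. Outside this event, $\alpha_t=1$ throughout $[A,B]$. In the second case, the same argument for $|L_t\setminus B|$ gives $\beta_t=1$. Since $s=\Omega(\log^2n)$, a union bound over the intervals proves (i).

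(ii) By (i) applied to $[A,A]$, the set $A$ is $t$-closed with probability $1-o(1)$. It remains to show that the maximal minimizer $X$ of $\varphi_t-u$ fails to be $t$-closed with probability at most $1/5$.

Fix a total order on $[A,B]$ in which larger sets come first, and break all ties by this order. Every function on $[A,B]$ then has a unique *best* set, namely its first minimizer. The best set of $\varphi_t-u$ is $X$.

For $\xi\in\mathbb Z^{10}$, let $\Phi_\xi$ be the function $\varphi_t-u$ formed with this $\xi$, but with $\Gamma_t^0$ in (3.1) replaced by the constant $6P_t$. The function $\Phi_\xi$ does not depend on $a$, $L_t$ or $R_t$. Say that $i$ *wins at $\xi$* if the best set of $\Phi_\xi$ has $\mu_i<3$. By (2.2), at most one index wins at any $\xi$.

Let $\chi_i$ be the $i$-th unit vector. We claim that if $X$ is not $t$-closed, then $a$ wins at $\xi+\chi_a$.

Indeed, $\alpha_t(X)<1$ and $\beta_t(X)<1$ imply $\mu_a(X)<2$. Passing from $\varphi_t-u$ to $\Phi_{\xi+\chi_a}$ leaves the value at $\emptyset$ unchanged. At any other set $X'$, it changes the expression under the floor in (2.3) by
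$$\pi_{t-1}(X')\Big(6P_t\big(\mu_a(X')-2\big)-\Gamma_t^0(X')\Big).$$
This change is nonpositive for $X'=X$ and nonnegative whenever $\mu_a(X')\ge3$. So $X$ still beats every set with $\mu_a\ge3$, which proves the claim.

The distributions of $\xi$ and $\xi+\chi_i$ have total variation distance $1/10$. As $a$ is uniform and independent of $\xi$,
$$\Pr[X\text{ is not }t\text{-closed}]\le\frac1{10}\sum_{i=1}^{10}\Big(\Pr[i\text{ wins at }\xi]+\frac1{10}\Big)\le\frac15.\qquad\square$$

### 3.2 Counting the Queries

**Theorem 3.2.** *Let $n$ be large, and let $r\ge24$ and $d\ge1$ satisfy (2.1). Suppose that an algorithm, using the solver above, finds the optimal value of the random instance with probability at least $2/3$. Let $Q_1$ and $Q_2$ be its numbers of solver calls and inspection rounds. Then*
$$\Pr[\,Q_1+Q_2/d\ge r/2\,]\ge1/10.$$

*Proof.* Reveal the algorithm's random bits first, and then the layers one at a time. After layer $t$ is revealed, continue the run for as long as each query is settled at some $t'\le t$. The first query not so settled is *pending*. This partial run, including its pending query, does not depend on later layers or on $z$.

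Call layer $t$ *successful* if the query pending just before it is settled at $t$, or if there is no such query. By Lemma 3.1(ii), each branching layer is successful with conditional probability at least $3/4$. Hence at least $r/2$ branching layers are successful with probability at least $1-e^{-r/8}$. By Lemma 3.1(i), with probability $1-o(1)$ every layer that finds an inspection round pending is successful.

Suppose that both events occur and that the run has not halted after layer $M$. We may assume that the run is finite, so a query is pending before every layer. Consider a successful branching layer $t$ and the group of layers $t-d+1,\dots,t$.

- If each of these layers finds an inspection round pending, then $d$ rounds are answered during the group.
- Otherwise one of them finds a solver call pending, and this call is answered by layer $t$ at the latest.

The groups are disjoint, so $Q_1+Q_2/d\ge r/2$.

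If the run has halted after layer $M$, its output is independent of $z$. By Lemma 2.3, the output is then correct with conditional probability at most $1/2$. Altogether,
$$\tfrac23\le\tfrac12+\Pr[Q_1+Q_2/d\ge r/2]+e^{-r/8}+o(1).$$
The result follows because $e^{-r/8}<1/20$. □

*Proof of Theorem 1.1(i).* Take $d=1$ and $r=\lfloor\varepsilon\Lambda\rfloor$ for a small absolute constant $\varepsilon>0$. For large $n$, (2.1) holds, $r\ge24$, and $(Cr)^r\le U^{1/5}$. Since $n^4\le U^{4/5}$, the instances are $U$-bounded by Lemma 2.2.

We simulate a decomposition algorithm by queries. A step on a minor of size greater than $n/2$ creates at most one minor of size greater than $n/2$. Answer that minor by a solver call, and inspect all the others in one round. Every held minor of size at most $n/2$ is then completely known, so its answers and all later steps on it need no query.

If $S$ steps are made on minors of size greater than $n/2$, then $Q_1+Q_2\le2S$. By Theorem 3.2, $S\ge r/4$ with probability at least $1/10$. The expected cost is thus at least $rT(n/2)/40=\Omega(T(n)\Lambda)$. □

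*Proof of Theorem 1.2 and Corollary 1.3.* Take $r=\lfloor\log_{21}\sqrt n\rfloor$ and $d=\lfloor n/(r\log^2n)\rfloor$. The event in Theorem 3.2 implies $Q_1\ge r/4$ or $Q_2\ge rd/4$. Averaging over the instances proves Theorem 1.2.

For the corollary, simulate each evaluation, and each call on a minor of size at most $n/2$, by an inspection round. These operations cost at least $n$ each, and the remaining calls cost at least $T(n/2)$ each. The expected cost is
$$\Omega\big(\min\{T(n)\log n,\ n^2/\log^2n\}\big)=\Omega(T(n)\log n).\qquad\square$$

## 4 A Faster Algorithm for Bounded Integer Data

We solve a slightly more general problem. Let $u_0\le u_1\le\dots\le u_K$ be given vectors. Suppose that $n,K\le U$, and that all values of $\varphi$ and of the $u_k$ are integers in $[0,U]$.

Put $f_k=\varphi-u_k$, let $X_k$ be its maximal minimizer, and let $V(k)=f_k(X_k)$. By (F3), $X_0\subseteq\dots\subseteq X_K$. The task is to find all $X_k$ and $V(k)$.

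### 4.1 Basic Operations

Each of the following takes one step on a held minor $[A,B]$.

- *Finding the maximal minimizer of $\varphi-u$ for any real vector $u$.* Replace the negative entries of $u$ by zero, use (F1), and delete the corresponding jobs from the result. This is valid because $\varphi$ is nondecreasing.
- *Splitting along a chain and computing $\varphi(X)-\varphi(A)$ for all its members $X$.* Take every entry of $u$ equal to $U$, so that the value of (ULP) on each new minor is its rank.

*Bisection* treats a nondecreasing sequence of at most $K+1$ vectors on a minor of size $g$. It finds the maximal minimizer for the middle vector, splits the minor there, and recurses on both halves of the sequence. It is correct by (F3), and is essentially the method of [9]. The sizes at each depth sum to at most $g$, so the cost is $O(T(g)\log(K+2))$.

Put
$$\tau=\frac{\log U}{\log\log U},\qquad\rho=\tau^{(c-1)/(2c)}.$$
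We may assume that $\tau\ge4$ and $2\rho\le\tau$. Otherwise $U$ is bounded by a constant and bisection suffices.

A *piece* is a pair $(a,b)$ with $a<b$ such that $X_a$ and $X_b$ are known and $[X_a,X_b]$ is held. Its size is $|X_b\setminus X_a|$. It is *finished* if $b=a+1$ or its size is zero. We start from the piece $(0,K)$ and split pieces until all are finished.

### 4.2 Splitting a Piece

For a piece $(a,b)$, an index $k\in[a,b]$ and a penalty $\lambda>0$, define
$$G^-_\lambda(k)=\min_{X\in[X_a,X_b]}\{f_k(X)+\lambda|X\setminus X_a|\}-V(k),$$
$$G^+_\lambda(k)=\min_{X\in[X_a,X_b]}\{f_k(X)+\lambda|X_b\setminus X|\}-V(k).$$
Both quantities are nondecreasing in $\lambda$. Taking $X=X_k$ gives
$$0\le G^-_\lambda(k)\le\lambda|X_k\setminus X_a|,\qquad0\le G^+_\lambda(k)\le\lambda|X_b\setminus X_k|.\tag{4.1}$$

**Lemma 4.1.** *Let $a\le a'<b'\le b$, and let $\widehat G^\pm_\lambda$ be the same quantities for the piece $(a',b')$. Then*
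$$\widehat G^-_\lambda(b')\le G^-_\lambda(k)\quad(b'\le k\le b),\qquad \widehat G^+_\lambda(a')\le G^+_\lambda(k)\quad(a\le k\le a').$$

The algorithm works in *phases*. A phase starts with an unfinished piece of size $g$, and ends when all unfinished pieces obtained from it have size at most $g/2$. Within the phase, put $\sigma=g/\tau$, and call a piece $(a,b)$ *$\lambda$-good* if
$$G^-_\lambda(b)\le2\lambda\sigma\qquad\text{and}\qquad G^+_\lambda(a)\le2\lambda\sigma.$$
By Lemma 4.1, every subpiece of a $\lambda$-good piece is $\lambda$-good.

**Lemma 4.2.** *A $\lambda$-good piece of size $g'\le g$ can be split at cost $O(T(g))$ so that each resulting unfinished piece has size less than $g'-\sigma$ or is $(\lambda/\rho)$-good.*

*Proof.* Let $(a,b)$ be the piece, put $\eta=\lambda/\rho$, and write $G^\pm$ for $G^\pm_\eta$. We first compute
$$D(k)=G^-(k)-G^+(k)\qquad(a\le k\le b).$$

Find the maximal minimizers $Z^-$ and $Z^+$ in the definitions of $G^-(b)$ and $G^+(a)$. Since $f_b(Z^-)\ge V(b)$,
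$$\eta\,|Z^-\setminus X_a|\le G^-(b)\le G^-_\lambda(b)\le2\lambda\sigma.$$
So $[X_a,Z^-]$ has size at most $2\rho\sigma$. In the same way, $[Z^+,X_b]$ has size at most $2\rho\sigma$.

By (F3), for every $k\in[a,b]$ the minimum in $G^-(k)$ is attained in $[X_a,Z^-]$, and the minimum in $G^+(k)$ is attained in $[Z^+,X_b]$. Run bisection on these two minors with the vectors $u_k-\eta\mathbf 1$ and $u_k+\eta\mathbf 1$, respectively. Together with the value $\varphi(Z^+)-\varphi(X_a)$, this gives all the minima up to the common constant $\varphi(X_a)$. That constant and the unknown $V(k)$ cancel in $D(k)$.

By (1.1) and $c>1$, the two bisections cost
$$O\big(T(2\rho\sigma)\log U\big)=O\big(T(g)\,\tau^{-(c+1)/2}\log U\big)=O(T(g)).$$

By (4.1), $D(a)\le0\le D(b)$. Let $i$ be the largest index with $D(i)\le\eta\sigma$, and let $i'$ be the smallest index with $D(i')\ge-\eta\sigma$. Compute $X_k$ for $k\in\{i'-1,i',i,i+1\}\cap[a,b]$, and split the piece at these indices. This takes $O(1)$ steps.

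Let $(a',b')$ be a resulting unfinished piece of size at least $g'-\sigma$. Then
$$|X_{a'}\setminus X_a|\le\sigma,\qquad|X_b\setminus X_{b'}|\le\sigma.$$
By (4.1), $D(a')\le\eta\sigma$, and hence $a'\le i$. If $a'=i$, then $b'=i+1$ and the piece would be finished. Thus $a'<i$, and so $b'\le i$. Now (4.1) gives $G^+(i)\le\eta\sigma$, and therefore
$$G^-(i)=D(i)+G^+(i)\le2\eta\sigma.$$

Likewise, $D(b')\ge-\eta\sigma$ gives $i'\le b'$, and then $i'\le a'$ because the piece is unfinished. Hence $G^-(i')\le\eta\sigma$ and
$$G^+(i')=G^-(i')-D(i')\le2\eta\sigma.$$
Lemma 4.1, with $k=i$ and $k=i'$, shows that $(a',b')$ is $\eta$-good. □

### 4.3 The Algorithm and Its Cost

The first piece of a phase is $\lambda$-good for $\lambda=\tau U$. Indeed, $2\lambda\sigma=2gU$, while
$$G^-_\lambda(b)\le f_b(X_a)-f_b(X_b)\le gU,\qquad G^+_\lambda(a)\le f_a(X_b)-f_a(X_a)\le U.$$

At any time, at most one piece of the phase has size greater than $g/2$. While there is such a piece and it is unfinished, we apply Lemma 4.2 to it. If the new large piece is smaller by more than $\sigma$, we keep $\lambda$. Otherwise we replace $\lambda$ by $\lambda/\rho$. In both cases the large unfinished piece, if there is one, remains $\lambda$-good.

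The first case occurs at most $\tau/2$ times. To bound the second, consider a $\lambda$-good piece $(a,b)$ of size $g'$ with $\lambda\le1/g$. The function $f_a$ is integer-valued and $X_a$ is its maximal minimizer, so $f_a(X)\ge V(a)+1$ for all $X\supsetneq X_a$. Consequently,
$$2\lambda\sigma\ge G^+_\lambda(a)\ge\min\{1,\lambda g'\}=\lambda g',$$
and $g'\le2\sigma\le g/2$. The second case therefore occurs at most $1+\log(g\tau U)/\log\rho=O(\tau)$ times. The whole phase costs $O(\tau T(g))$.

We then start a new phase on each unfinished piece. Their sizes $g_i$ are at most $g/2$ and sum to at most $g$. By (1.1),
$$\sum_iT(g_i)\le T(g)\sum_i(g_i/g)^c\le2^{1-c}\,T(g).$$
The costs of successive generations of phases thus form a geometric series with sum $O(\tau T(n))$. When all pieces are finished, every $X_k$ is known, and one more step gives every $V(k)$. We have proved the following.

**Theorem 4.3.** *Suppose that $T$ satisfies (1.1), that $n,K\le U$, and that $\varphi$ and $u_0\le\dots\le u_K$ take integer values in $[0,U]$. A deterministic decomposition algorithm finds the maximal minimizers and minimum values of all functions $\varphi-u_k$ at cost $O(T(n)\log U/\log\log U)$.*

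*Proof of Theorem 1.1(ii).* Take $K=n$ and the vectors $u_k$ of (F2), with $u_0=\underline p$. Use bisection if $\log n\le\tau$, and Theorem 4.3 otherwise. By (F2), the values $V(k)$ determine an optimal solution. □

## References

[1] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu, Decomposable submodular function minimization via maximum flow, *Proceedings of ICML* (2021); arXiv:2103.03868.

[2] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, Improved lower bounds for submodular function minimization, *Proceedings of FOCS* (2022); arXiv:2207.04342.

[3] L. Fleischer and S. Iwata, A push-relabel framework for submodular function minimization and applications to parametric optimization, *Discrete Applied Mathematics* 131 (2003), 311–322.

[4] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[5] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan, A fast parametric maximum flow algorithm and applications, *SIAM Journal on Computing* 18 (1989), 30–55.

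[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58 (1963), 13–30.

[7] A. Kalai and S. Vempala, Efficient algorithms for online decision problems, *Journal of Computer and System Sciences* 71 (2005), 291–307.

[8] T. Radzik, Newton's method for fractional combinatorial optimization, *Proceedings of FOCS* (1992), 659–669.

[9] N. V. Shakhlevich, A. Shioura, and V. A. Strusevich, Fast divide-and-conquer algorithms for preemptive scheduling problems with controllable processing times: a polymatroid optimization approach, *Proceedings of ESA*, LNCS 5193 (2008), 756–767. Numbering refers to the version of April 4, 2008.

[10] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich, Decomposition algorithms for submodular optimization with applications to parallel machine scheduling with controllable processing times, *Mathematical Programming* 153 (2015), 495–534.

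[11] R. E. Tarjan, J. Ward, B. Zhang, Y. Zhou, and J. Mao, Balancing applied to maximum network flow problems, *Proceedings of ESA*, LNCS 4168 (2006), 612–623.

[12] D. M. Topkis, Minimizing a submodular function on a lattice, *Operations Research* 26 (1978), 305–321.

## Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

Put $Y=X\cap E$ and regard $\Gamma$ as a function of $(\alpha,\beta,Y)$. It is affine in each of $\alpha$ and $\beta$, with slopes
$$\Gamma_\alpha=P\big(1+\gamma(E\setminus Y)\big)-(1-\beta)h(Y),\qquad\Gamma_\beta=P\big(1+\gamma(Y)\big)-(1-\alpha)h(Y).$$
Both slopes lie in $[0,3P]$. As $X$ grows, $Y$ and $\alpha$ can only grow and $\beta$ can only fall. Since $h\ge0$ and its marginals are bounded by $P\gamma(j)$, the slope $\Gamma_\alpha$ is nonincreasing in $X$ and the slope $\Gamma_\beta$ is nondecreasing in $X$.

We check that the marginal of each job $j$ is nonincreasing in $X$, which proves submodularity.

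*Case $j\in R$.* The marginal is $(\alpha(X\cup\{j\})-\alpha(X))\,\Gamma_\alpha$. The first factor lies in $[0,\kappa(j)]$ and is nonincreasing, by concavity of $\min\{1,\cdot\}$. The product is therefore nonincreasing and lies in $[0,3P\kappa(j)]$.

*Case $j\in L$.* The marginal is $-(\beta(X)-\beta(X\cup\{j\}))\,\Gamma_\beta$. The factor in parentheses lies in $[0,\kappa(j)]$ and is nondecreasing. The marginal is therefore nonincreasing and lies in $[-3P\kappa(j),0]$.

*Case $j\in E$.* With $\delta=h(Y\cup\{j\})-h(Y)$, the marginal is
$$(1-\alpha)(1-\beta)\,\delta+(\beta-\alpha)P\gamma(j).$$
It is nonincreasing in $Y$ by submodularity of $h$. Since $|\delta|\le P\gamma(j)$, it is nonincreasing in $\alpha$ and nondecreasing in $\beta$. Its absolute value is at most $P\gamma(j)$, because $(1-\alpha)(1-\beta)+|\alpha-\beta|\le1$.

Finally, both slopes are nonnegative. Hence $\Gamma$ lies between its value $h(Y)$ at $\alpha=\beta=0$ and its value $P(2+\gamma(E))\le6P$ at $\alpha=\beta=1$. □

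### A.2 Proof of Lemma 4.1

For $i\le k$ and $S,S'\subseteq N$, submodularity and $u_i\le u_k$ give
$$f_i(S\cap S')+f_k(S\cup S')\le f_i(S)+f_k(S').\tag{A.1}$$

Let $k\ge b'$, and let $X$ attain the minimum in $G^-_\lambda(k)$. Put $Y=X\cup X_{a'}$ and $X'=Y\cap X_{b'}$, so that $X'\in[X_{a'},X_{b'}]$.

Inequality (A.1) for the indices $a'\le k$ and the sets $X_{a'},X$ gives $f_k(Y)\le f_k(X)$. For the indices $b'\le k$ and the sets $X_{b'},Y$, it gives
$$f_{b'}(X')-V(b')\le f_k(Y)-V(k)\le f_k(X)-V(k).$$
Since $X'\setminus X_{a'}\subseteq X\setminus X_a$, the first inequality of the lemma follows.

Now let $k\le a'$, and let $X$ attain the minimum in $G^+_\lambda(k)$. Put $Y=X\cap X_{b'}$ and $X'=Y\cup X_{a'}$, so that again $X'\in[X_{a'},X_{b'}]$.

Inequality (A.1) for the indices $k\le b'$ and the sets $X,X_{b'}$ gives $f_k(Y)\le f_k(X)$. For the indices $k\le a'$ and the sets $Y,X_{a'}$, it gives
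$$f_{a'}(X')-V(a')\le f_k(Y)-V(k)\le f_k(X)-V(k).$$
Since $X_{b'}\setminus X'\subseteq X_b\setminus X$, the second inequality follows. □
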